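# Optimal Control Near Saddle Node Bifurcations in Any Dimension: Uniqueness, Reduction and a Universal Painlevé Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to prevent tipping at minimal $L^2$ cost in a control-affine system of any finite dimension. The system has a nondegenerate saddle node whose critical mode is actuated and whose other modes are stable, and tipping means leaving a compact set that isolates the saddle node. For initial states near the bifurcation point and all measurable forcings within a small distance $\delta^2$ of the threshold, of any duration, we prove that a globally optimal control exists and is unique. Up to a uniform error $O(\delta^{11/4})$, it is given by the square of a solution of a scalar Gross–Pitaevskii equation. With a slightly shifted threshold, this equation yields a control that provably prevents tipping in the full system. For the normal form, the description is exact at every amplitude. We further show that receding horizon control with a forecast of length of order $T$ prevents tipping and has root mean square error $O(T^{-2})$, and that this order cannot be improved. Finally, for slow and shallow overshoots, nearly optimal controls have a universal profile at the threshold crossing: the square of the Hastings–McLeod solution of Painlevé II.

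## 1 Introduction

Many critical transitions in climate, ecological and neuronal models occur when a forcing carries the system past a saddle node bifurcation. A sufficiently short overshoot does no harm [1]. A longer one calls for an intervention, and one would like to know which intervention is cheapest, when it should begin, and how much of the model and of the future must be known to compute it.

Beekmann and Lux-Gottschalk [2] posed this problem for the normal form
$$\dot x=\lambda-\alpha(t)+u(t)-x^2,$$
where $\int u^2\,dt$ is minimized among the controls that keep $x$ bounded below. They reformulated it through a critical rate and derived an explicit suboptimal control. Their motivation was the expectation that the saddle node structure should make the control problem tractable in models of high dimension. They proposed a time-dependent center manifold reduction as a route to such a theory.

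Three difficulties arise in higher dimensions. The problem is in general not convex, so a solution of the optimality conditions need not be optimal. Competing controls may be large or rapidly oscillating, and may drive the state away from any center manifold. Finally, optimal trajectories run along the edge of tipping, so the usual perturbation estimates deteriorate exponentially with the duration of the forcing.

We overcome these difficulties for every nondegenerate saddle node with an actuated critical mode and otherwise stable spectrum. Tipping is defined as leaving an isolating neighbourhood, which need not be small. For initial states near the saddle node and forcings within a small distance $\delta^2$ of the threshold, we prove the following.

1. There is exactly one globally optimal control, and the cost grows quadratically away from it (Theorem 4.1).
2. This control has size $O(\delta^2)$ and differs from the optimal control of the normal form by $O(\delta^{11/4})$, uniformly in time. A scalar computation also gives a control that is safe for the full system (Theorem 4.7).
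3. The influence of distant forcing on the optimal control decays algebraically. This determines the optimal order of accuracy of control with a finite forecast (Theorem 5.1 and Corollary 5.2).

No regularity, slowness or decay of the forcing is assumed in these statements. The error constants depend on the model only through bounds on its derivatives and on the decay of its stable modes.

Our last result concerns slow forcings that may start and end far on the safe side, but overshoot the threshold only by a small fixed amount. If the threshold is crossed at time $t_c$ with speed $\kappa\to0$, then in normalized units every control whose cost is within $o(\kappa)$ of the infimum satisfies
$$u(t_c+\kappa^{-1/3}\tau)\approx 2\kappa^{2/3}q(-\tau)^2\,\beta$$
locally in $L^2$ (Theorem 5.4). Here $q$ is the Hastings–McLeod function [3] and $\beta$ is a fixed unit vector.

The closest work in higher dimensions is that of Miller [4], on a finite horizon tracking problem near a cusp. He proves that the optimality system has a two-dimensional invariant manifold. His approximation of extremals is formal, and the existence of a minimizer that stays near the bifurcation point is assumed. Center manifolds are used for stabilization in [5], and other control problems for tipping are studied in [6, 7]. Exponential turnpike and receding horizon estimates, such as those in [8, 9], rely on a hyperbolicity that is lost at the saddle node. Polynomial turnpike estimates in other settings are surveyed in [10].

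The scalar equation that we obtain has appeared elsewhere. Ilyasov and Valeev [11] showed that, on a bounded domain, the $L^2$-nearest potential with a prescribed larger principal eigenvalue is obtained by adding the square of a solution of a cubic equation. Proposition 4.6 is a half-line counterpart of this result. Comtet, Le Doussal and Smith [12] derived Painlevé II by saddle point methods for the optimal fluctuations of a linearly ramped Riccati diffusion. The Painlevé boundary layer of the Gross–Pitaevskii equation goes back to [13]. To our knowledge, the global optimality, the uniform reduction, the forecast bound and the universality for multidimensional systems are new.

Section 2 formulates the problem. In Section 3, we construct a bounded solution of the optimality conditions. In Section 4, we show that it is the global optimum and compare it with the normal form. Section 5 treats finite forecasts and slow overshoots. Some auxiliary proofs are collected in the Appendix.

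### Notation

- $\mathbb R^+:=[0,\infty)$, and $\mathbb 1_I$ is the indicator function of $I$.
- $|\cdot|$ denotes the Euclidean norm and the induced operator norms. For a positive definite matrix $P$, we write $|y|_P^2:=y^\top Py$.
- Subscripts $x,y,p$ on $f,R,S$ denote partial derivatives.
- Solutions are locally absolutely continuous. Differential equations and inequalities hold almost everywhere.

## 2 Problem setup

Let $f:\mathbb R^n\times\mathbb R\to\mathbb R^n$ and $G:\mathbb R^n\times\mathbb R\to\mathbb R^{n\times m}$ be $C^3$. We consider
$$\dot z=F(z,p(t),u(t)):=f(z,p(t))+G(z,p(t))\,u(t),\qquad z(0)=z_0, \tag{2.1}$$
with a bounded measurable forcing $p$ and a control $u\in L^2_{loc}(\mathbb R^+;\mathbb R^m)$.

**Condition 1.** At $(z,p)=(0,0)$ the following holds.

(i) $f=0$, and $D_zf$ has an algebraically simple eigenvalue $0$, with right and left eigenvectors $v,w$ such that $w\cdot v=1$. All other eigenvalues have negative real part.

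(ii) $w\cdot f_p\ne0$ and $w\cdot D_z^2f[v,v]\neq0$.

(iii) $G^\top w\ne0$.

Put $x=-\frac12(w\cdot D_z^2f[v,v])\,w\cdot z$, and let $y\in\mathbb R^{n-1}$ be coordinates of the stable component of $z$. From now on we write $z=(x,y)$. After multiplying $p$ and $u$ by nonzero constants, (2.1) reads
$$\dot x=p-x^2+\beta\cdot u+R(z,p,u),\qquad \dot y=Ay+S(z,p,u). \tag{2.2}$$
Here $|\beta|=1$ and $A$ is Hurwitz. At the origin, $R$, its first derivatives, $R_{xx}$, $S$ and $D_zS$ vanish. The threshold is exceeded when $p<0$. The setting of [2] is $n=m=1$, $\beta=1$, $R=0$ and $p=\lambda-\alpha$.

**Condition 2.** The set $U\subset\mathbb R^n$ is a compact neighbourhood of $0$, and $z\equiv0$ is the only solution of $\dot z=f(z,0)$ that lies in $U$ for all $t\in\mathbb R$.

Small balls satisfy this condition, but $U$ may be much larger. In a gradient system, for instance, any compact neighbourhood that contains no other equilibrium of $f(\cdot,0)$ is allowed. Conditions 1 and 2 are assumed throughout.

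We call $u$ *safe* if the solution of (2.1) exists and lies in $U$ for all $t\ge0$.

**Problem 1 (Optimal Control Problem).** Find a safe control $u_*$ such that
$$\liminf_{T\to\infty}\int_0^T\big(|u|^2-|u_*|^2\big)\,dt\ge0\qquad\text{for every safe }u. \tag{OCP}$$

We write $J(p,z_0)\in[0,\infty]$ for the infimum of $\int_0^\infty|u|^2dt$ over safe controls. If $J<\infty$, then (OCP) asks for a minimizer in the usual sense. The formulation above, known as overtaking optimality [14], also covers permanent overshoots, where every safe control may have infinite cost.

Fix $M\ge1$ such that $|e^{At}|\le Me^{-t/M}$ for $t\ge0$, and such that $f$, $G$ and their derivatives up to order three are bounded by $M$ on $\{|z|\le1,\ |p|\le1\}$ in the coordinates (2.2). Positive constants $C,c$ depend only on $M$, and not on $n$ or $m$. Constants $C_U,c_U$ may also depend on $f,G,U$. Their values can change from line to line.

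## 3 Extremals near the saddle node

### 3.1 The optimality system

The Pontryagin conditions for (OCP) are
$$u=G^\top\Psi,\qquad \dot\Psi=-(D_zF)^\top\Psi .$$
We will construct a solution and verify its optimality directly, so the necessity of these conditions is never used. Write $\Psi=\psi\,(1,k)$ with $\psi\ge0$ and $k\in\mathbb R^{n-1}$. The conditions hold if
$$\dot z=F(z,p,u),\qquad \dot\psi=\gamma\psi,\qquad \dot k=-A^\top k+H,\qquad u=\psi g, \tag{3.1}$$
where
$$\gamma:=2x-R_x-k\cdot S_x,\qquad H:=-R_y^\top-S_y^\top k-\gamma k,\qquad g:=G(z,p)^\top(1,k).$$

Let $P,Q$ solve $A^\top P+PA=-I$ and $AQ+QA^\top=-I$. The norms $|\cdot|_P$ and $|\cdot|_Q$ are equivalent to $|\cdot|$, with constants depending only on $M$. With the constant $K$ of the next lemma, define
$$N_\delta:=\{(x,y):\ |x|\le8\delta,\ |y|_P\le K\delta^2\}.$$

**Lemma 3.1.** There are $K,C_*,\delta_1>0$, depending only on $M$, with the following property. Let $\delta\le\delta_1$, $z\in N_\delta$, $|p|\le\delta^2$, $|u|\le2000\delta^2$ and $|k|_Q\le K\delta$. Then:

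(i) $|R|\le C_*\delta^3$, $\ |\gamma-2x|\le C\delta^2$ and $|g-\beta|\le C\delta\le\frac12$;

(ii) $\frac d{dt}|y|_P^2<0$ if $|y|_P=K\delta^2$, and $\frac d{dt}|k|_Q^2>0$ if $|k|_Q=K\delta$.

The proof is a Taylor expansion and is given in the Appendix.

**Definition 3.2.** Let $|p|\le\delta^2$ on an interval $I$. A *$\delta$-extremal* on $I$ is a solution of (3.1) that satisfies $z\in N_\delta$, $\ 0\le\psi\le1000\delta^2$ and $|k|_Q\le K\delta$ on $I$.

Along a $\delta$-extremal, Lemma 3.1 gives $\frac12\psi\le|u|\le\frac32\psi$ and
$$\dot x=p-x^2+\psi+O(\delta^3),\qquad \dot\psi=\big(2x+O(\delta^2)\big)\psi,\qquad u=\beta\psi+O(\delta^3). \tag{3.2}$$

### 3.2 Existence for all times

**Theorem 3.3.** Let $\delta$ be sufficiently small, depending only on $M$. For every measurable $p$ with $|p|\le\delta^2$ and every $z_0\in N_\delta$, there is a $\delta$-extremal on $\mathbb R^+$ with $z(0)=z_0$.

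If the initial costate is too small, the system tips, and if it is too large, the control blows up. We find a value in between by Ważewski's method [15], using a single block for all forcings.

*Proof.* Write $\psi=2s^2$ and replace the equation for $\psi$ by $\dot s=\gamma s/2$. Consider the compact set
$$\mathcal B:=\{(z,s,k):\ z\in N_\delta,\ \ s\ge0,\ \ -2\delta\le x+s\le13\delta,\ \ |k|_Q\le K\delta\}.$$
On $\mathcal B$ we have $s\le21\delta$, hence $\psi\le882\delta^2$. It therefore suffices to find a solution that stays in $\mathcal B$. By Lemma 3.1,
$$\dot x=p-x^2+2s^2+O(\delta^3),\qquad \dot x+\dot s=p+(x+s)(2s-x)+O(\delta^3).$$
Up to $O(\delta^3)$, this gives the following bounds.

| Face | Constraint on the face | Derivative | Direction |
|---|---|---|---|
| $x=8\delta$ | $s\le5\delta$ | $\dot x\le-13\delta^2$ | inward |
| $x=-8\delta$ | $s\ge6\delta$ | $\dot x\ge7\delta^2$ | inward |
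| $x+s=-2\delta$ | $2s-x\ge2\delta$ | $\dot x+\dot s\le-3\delta^2$ | outward |
| $x+s=13\delta$ | $2s-x\ge2\delta$ | $\dot x+\dot s\ge25\delta^2$ | outward |

The set $\{s=0\}$ is invariant. By Lemma 3.1 (ii), the field points inward on $|y|_P=K\delta^2$ and outward on $|k|_Q=K\delta$. By compactness, each strict sign persists in a neighbourhood of the corresponding face, uniformly in $|p|\le\delta^2$. Hence a solution stays in $\mathcal B$ until it first meets the closed set
$$E:=\mathcal B\cap\big(\{x+s=-2\delta\}\cup\{x+s=13\delta\}\cup\{|k|_Q=K\delta\}\big),$$
and then leaves $\mathcal B$ immediately. Where the exit time is finite, it depends continuously on the initial point. Indeed, it is lower semicontinuous because $E$ is closed, and upper semicontinuous because the exit is immediate.

Write $z_0=(x_0,y_0)$ and put $s_-=\max\{0,-2\delta-x_0\}$ and $s_+=13\delta-x_0$. Suppose that the solution exits for every initial value
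$$(s_0,k_0)\in Z:=[s_-,s_+]\times\{|k|_Q\le K\delta\}.$$
The function $\omega:=\min\{x+s,\ s-\delta\}$ is negative on the faces $s=0$ and $x+s=-2\delta$, and positive on the face $x+s=13\delta$. Let $\Phi(s_0,k_0)\in\mathbb R\times\mathbb R^{n-1}$ be the value of $(\omega,k)$ at the exit time. Then $\Phi$ is continuous. It has no zero, since $(\omega,k)\ne0$ on $E$.

If $s_0=s_-$, then either $s\equiv0$ or the exit through $x+s=-2\delta$ is immediate. In both cases the first component of $\Phi$ is negative. If $s_0=s_+$, that component is positive. If $|k_0|_Q=K\delta$, the second component equals $k_0$. Thus the linear homotopy between $\Phi$ and the map
$$(s_0,k_0)\mapsto\big(s_0-\tfrac12(s_-+s_+),\,k_0\big)$$
has no zero on $\partial Z$. So $\Phi$ has Brouwer degree one and must vanish somewhere, a contradiction. ∎

## 4 Solution of the optimal control problem

From now on, $0<\delta\le\delta_0$, where $\delta_0$ depends only on $f,G,U$. We decrease $\delta_0$ finitely many times in the proofs. In particular, we require $10\delta_0\le\delta_1$ and $N_{10\delta_0}\subset\operatorname{int}U$.

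### 4.1 Global optimality and uniqueness

**Theorem 4.1.** Let $\delta\le\delta_0$ and $z_0\in N_\delta$, and let $p$ be measurable with $|p|\le\delta^2$. Then (OCP) has exactly one solution $u_*$. It is the control of a $\delta$-extremal, so its trajectory stays in $N_\delta$. Every safe control $u$ satisfies
$$\liminf_{T\to\infty}\int_0^T\big(|u|^2-|u_*|^2\big)\,dt\ \ge\ \frac12\int_0^\infty|u-u_*|^2\,dt. \tag{4.1}$$

Classical sufficiency theorems require concavity in the state [16]. Here only the term $-x^2$ is known to be concave. We compensate for the other directions by a Lyapunov function of the stable modes, weighted with the costate.

Let $(z_*,\psi,k)$ be a $\delta$-extremal with control $u_*$. Let $z$ be any solution in $U$ with the same forcing and with control $u$. We set
$$\zeta=(\xi,\eta):=z-z_*,\qquad \nu:=u-u_*,\qquad B:=\Psi\cdot\zeta+L\psi|\eta|_P^2 .$$

**Lemma 4.2.** There are $L,r>0$, depending only on $M$, such that for small $\delta$ we have $N_\delta\subset\{|z|\le r\}$ and
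$$\dot B\le u_*\cdot\nu+\tfrac18|\nu|^2-\tfrac12\psi|\zeta|^2+C_U\,\psi\,\mathbb 1_{\{|z|>r\}}. \tag{4.2}$$

*Proof.* The Pontryagin conditions give
$$\frac d{dt}(\Psi\cdot\zeta)=u_*\cdot\nu+\Psi\cdot\mathcal T+\Psi\cdot\big(G(z,p)-G(z_*,p)\big)\nu, \tag{4.3}$$
where $\mathcal T:=F(z,p,u_*)-F(z_*,p,u_*)-D_zF(z_*,p,u_*)\zeta$.

Suppose first that $|z|\le r$, where $r$ is small and $\delta$ is small compared with $r$. On the segment from $z_*$ to $z$, the second $x$-derivative of the first component of $F(\cdot,p,u_*)$ is $-2+O(r)$. Since $|k|\le C\delta$,
$$(1,k)\cdot\mathcal T\le-(1-Cr)\xi^2+C|\xi||\eta|+C|\eta|^2 .$$
The last term of (4.3) is at most $C\psi|\zeta||\nu|$. By Young's inequality, there is $C_1$ independent of $r$ such that
$$\frac d{dt}(\Psi\cdot\zeta)\le u_*\cdot\nu+\psi\big(-\tfrac34\xi^2+C_1|\eta|^2+C_1|\nu|^2\big).$$
Moreover, $\dot\eta=A\eta+O(r|\zeta|+|\nu|)$ and $|\dot\psi|\le C\delta\psi$. Therefore
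$$\frac d{dt}\big(\psi|\eta|_P^2\big)\le\psi\big(-\tfrac12|\eta|^2+Cr^2\xi^2+C|\nu|^2\big).$$
Choose $L=2C_1+1$, and then $r$ so small that $LCr^2\le\frac14$. We obtain
$$\dot B\le u_*\cdot\nu-\tfrac12\psi|\zeta|^2+C\psi|\nu|^2,$$
and $C\psi\le\frac18$ for small $\delta$.

For arbitrary $z\in U$, equation (4.3) and the compactness of $U$ give $\dot B\le u_*\cdot\nu+C_U\psi(1+|\nu|)$. Together with Young's inequality and $|\zeta|\le C_U$, this proves (4.2) where $|z|>r$. ∎

The last term of (4.2) is controlled by the fact that every excursion from the saddle node costs a fixed amount of energy. This is where Condition 2 enters. We prove the following lemma in the Appendix.

**Lemma 4.3.** There are $\ell,c_U>0$, depending on $f,G,U$, with the following property. Let $u$ be safe, let $|z(t)|>r$, and put $I_t:=[t-\ell,t+\ell]\cap\mathbb R^+$. Assume that $|p|\le c_U$ on $I_t$, and that $t\ge\ell$ or $|z_0|\le c_U$. Then $\int_{I_t}|u|^2\ge c_U$.

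*Proof of Theorem 4.1.* Take the extremal of Theorem 3.3 and any safe $u$. Since $|u|^2-|u_*|^2=2u_*\cdot\nu+|\nu|^2$, Lemma 4.2 yields
$$|u|^2-|u_*|^2\ge2\dot B+\tfrac34|\nu|^2+\psi|\zeta|^2-C_U\psi\,\mathbb 1_{\{|z|>r\}}. \tag{4.4}$$
For small $\delta_0$ we have $\int_{I_t}|u_*|^2\le c_U/4$. Lemma 4.3 then gives
$$\mathbb 1_{\{|z(t)|>r\}}\le\frac4{c_U}\int_{I_t}|\nu|^2. \tag{4.5}$$

Consider an interval $[a,b]$. By (4.5), Fubini's theorem and $\psi\le1000\delta^2$, the integral of $C_U\psi\mathbb 1_{\{|z|>r\}}$ over $[a+\ell,b-\ell]$ is at most $\frac14\int_a^b|\nu|^2$ when $\delta_0$ is small. Furthermore, $|B|\le C_U\psi$, and $\psi$ changes by a bounded factor in time $\ell$. Hence
$$\int_a^b\big(|u|^2-|u_*|^2\big)\ge\int_a^b\big(\tfrac12|\nu|^2+\psi|\zeta|^2\big)-C_U\big(\psi(a)+\psi(b)\big). \tag{4.6}$$
For later use, note that (4.6) requires $|p|\le\delta^2$ and the extremal only on $[a,b]$, and needs no assumption on $z_0$.

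If $\int_0^\infty(|\nu|^2+\psi|\zeta|^2)=\infty$, then (4.6) shows that the left side of (4.1) is $+\infty$.

Otherwise, $\psi|\zeta|^2$ is integrable. It is also uniformly continuous, because its derivative is bounded by $C_U(1+|\nu|)$ and $\nu\in L^2$. Thus it tends to zero, and so does $|B|\le C_U(\psi|\zeta|^2)^{1/2}$. Since (4.5) holds for all $t\geq 0$, the integral of $C_U\psi\mathbb 1_{\{|z|>r\}}$ over $\mathbb R^+$ is at most $\frac14\int_0^\infty|\nu|^2$. Integrating (4.4) and using $B(0)=0$ proves (4.1).

In particular, $u_*$ solves (OCP). If $u$ is another solution, the left side of (4.1) is nonpositive, so $u=u_*$ almost everywhere. ∎

### 4.2 Reduction to the normal form

For the normal form $\dot x=p-x^2+u$, the system (3.1) becomes
$$\dot X=p-X^2+\Pi,\qquad\dot\Pi=2X\Pi,\qquad\Pi\ge0. \tag{4.7}$$
To compare (3.2) with (4.7) on unbounded intervals, we show that a large discrepancy would blow up in finite time. The argument is in the spirit of the Keller–Osserman estimates [17]. It rests on the next lemma, which is proved in the Appendix.

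**Lemma 4.4.** Let $t_0\le a\le b$, $T>0$ and $\rho\ge0$. Suppose that $W$ is absolutely continuous on $[t_0,b+T]$ and that, for some $\mathcal D\ge0$,
$$\dot W\ge\mathcal D-\rho^2,\qquad |W|\le C_0\mathcal D^{3/4}.$$
If $a-t_0\ge T$ or $W(t_0)\ge0$, then
$$\int_a^b\mathcal D\le C_0'\big(T^{-3}+\rho^{3/2}\big)+(b-a)\rho^2,$$
where $C_0'$ depends only on $C_0$.

**Lemma 4.5.** On $[t_0,b+T]$, let $(X,\Pi)$ solve (4.7), and let
$$\dot x=p-x^2+\psi+\rho_1,\qquad\dot\psi=(2x+\rho_2)\psi,\qquad\psi\ge0,\qquad\rho_1^2+\psi\rho_2^2\le\rho^2$$
with a constant $\rho$. If $a-t_0\ge T$ or $x(t_0)=X(t_0)$, then
$$\int_a^b\Big((\psi-\Pi)^2+(\psi+\Pi)(x-X)^2\Big)\le C\big(T^{-3}+\rho^{3/2}+(b-a)\rho^2\big).$$

*Proof.* Put $\xi=x-X$, $\chi=\psi-\Pi$, $W=\xi\chi$ and $2\mathcal D=\chi^2+(\psi+\Pi)\xi^2$. We have
$$\dot\xi=\chi-(x+X)\xi+\rho_1,\qquad\dot\chi=(x+X)\chi+(\psi+\Pi)\xi+\rho_2\psi. \tag{4.8}$$
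The terms with $x+X$ cancel in $\dot W$, so
$$\dot W=2\mathcal D+\rho_1\chi+\rho_2\psi\xi\ge\mathcal D-\rho^2.$$
Since $|\chi|\le\psi+\Pi$, we also have $|W|=|\chi|^{1/2}(|\chi|\xi^2)^{1/2}\le(2\mathcal D)^{3/4}$. Lemma 4.4 applies. ∎

We first solve the problem for the normal form. As in [2], a control is safe for the normal form if the solution with $x(0)=\mu$ is global and bounded below. We denote the infimal cost by $J_0(p,\mu)$.

**Proposition 4.6.** Let $p\in L^\infty(\mathbb R^+)$ and $\mu\in\mathbb R$ be arbitrary.

(i) System (4.7) has exactly one solution $(X,\Pi)$ on $\mathbb R^+$ with $X(0)=\mu$. We write $\Pi=\Pi[p,\mu]$. For any $\delta>0$ with $|p|\le\delta^2$ and $|\mu|\le8\delta$, we have $|X|\le8\delta$ and $\Pi\le1000\delta^2$. The function $\phi=\sqrt\Pi$ solves
$$\ddot\phi=p\,\phi+\phi^3,\qquad\dot\phi(0)=\mu\phi(0).$$

(ii) $J_0(p,\mu)=\int_0^\infty\Pi^2$. If this is finite, then $\Pi$ is the unique minimizer.

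(iii) Let $p=\lambda-\alpha$ with $\lambda>0$ and $\alpha\in L^1\cap L^\infty$. Then $\Pi\in L^1\cap L^\infty$, and $\pm\phi$ are the only minimizers on $H^1(\mathbb R^+)$ of the Gross–Pitaevskii energy
$$\mathcal E(\varphi):=\int_0^\infty\big(2\dot\varphi^2+2p\varphi^2+\varphi^4\big)\,dt+2\mu\varphi(0)^2.$$
Moreover, $J_0=-\min\mathcal E$.

*Proof.* (i) System (4.7) is invariant under the scaling $(t,X,\Pi,p)\mapsto(t/\theta,\theta X,\theta^2\Pi,\theta^2p)$ for $\theta>0$. So existence and the bounds follow from Theorem 3.3 with $n=m=1$ and $R=0$. Uniqueness follows from Lemma 4.5 with $\rho=0$ and $T\to\infty$. The equation for $\phi$ follows from $\dot\phi=X\phi$.

(ii) The control $\Pi$ is safe. Let $u\in L^2$ be safe with trajectory $x$, and put $\xi=x-X$. Then $\frac d{dt}(\Pi\xi)=\Pi(u-\Pi)-\Pi\xi^2$, so
$$\int_0^T(u^2-\Pi^2)=\int_0^T\big((u-\Pi)^2+2\Pi\xi^2\big)+2\Pi(T)\xi(T).$$
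Since $\xi$ is bounded below and $\Pi$ is bounded, $\Pi\in L^2$. Letting $T\to\infty$ along a sequence with $\Pi(T)\to0$ gives $\int u^2\ge\int\Pi^2+\int(u-\Pi)^2$.

(iii) The function $X\Pi$ is bounded, and its derivative is $(p+X^2+\Pi)\Pi\ge\lambda\Pi-\alpha\Pi$. Hence $\Pi\in L^1$ and $\phi\in H^1$. Inserting $p=\dot X+X^2-\Pi$ and integrating by parts gives
$$\mathcal E(\varphi)=2\int_0^\infty(\dot\varphi-X\varphi)^2+\int_0^\infty(\varphi^2-\Pi)^2-\int_0^\infty\Pi^2 .$$
Since $\Pi$ is either positive or identically zero, the first two integrals vanish exactly for $\varphi=\pm\phi$. ∎

Part (iii) solves the problem of [2] through an unconstrained minimization that involves no rate function. We now come to the main reduction result.

**Theorem 4.7 (Reduction).** Under the assumptions of Theorem 4.1, let $\mu$ be the $x$-component of $z_0$, and put $d:=C_*(10\delta)^3$.

(i) For $\Pi=\Pi[p,\mu]$ and for $\Pi=\Pi[p-d,\mu]$,
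$$\operatorname*{ess\,sup}_{t\ge0}|u_*(t)-\beta\,\Pi(t)|\le C\delta^{11/4},$$
and for all $0\le a\le b$,
$$\int_a^b|u_*-\beta\,\Pi|^2\le C\big(\delta^{9/2}+(b-a)\delta^6\big).$$

(ii) The control $\beta\,\Pi[p-d,\mu]$ is safe for the full system (2.1).

(iii) $J_0(p+d,\mu)\le J(p,z_0)\le J_0(p-d,\mu)$.

*Proof.* For small $\delta_0$ we have $|p-d|\le4\delta^2$. For both choices of $\Pi$, Proposition 4.6 therefore gives $|X|\le16\delta$ and $\Pi\le4000\delta^2$.

(i) By (3.2), Lemma 4.5 applies to the optimal extremal with $t_0=0$, $\rho=C\delta^3$ and $T\to\infty$. In the notation of its proof,
$$\int_a^b\mathcal D\le C\big(\delta^{9/2}+(b-a)\delta^6\big).$$
Since $u_*=\beta\psi+O(\delta^3)$, this proves the second estimate.

On an interval $I$ of length $1/\delta$, it gives $\int_I\mathcal D\le C\delta^{9/2}$. By (4.8), $\dot\chi^2\le C\delta^2\mathcal D+C\delta^8$. Thus
$$\sup_I\chi^2\le2\delta\int_I\chi^2+\frac2\delta\int_I\dot\chi^2\le C\delta^{11/2},$$
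which proves the first estimate.

(ii) Apply $u=\beta\,\Pi[p-d,\mu]$ and use Lemma 3.1 with $10\delta$ in place of $\delta$. As long as $z\in N_{10\delta}$, we have $R+d\ge0$ and
$$\frac d{dt}(x-X)=-(x+X)(x-X)+R+d .$$
Hence $x\ge X\ge-16\delta$, and the face $x=-80\delta$ is not reached. On the face $x=80\delta$,
$$\dot x\le(1-6400+4000)\delta^2+d<0.$$
On the remaining face the field points inward by Lemma 3.1 (ii). So $z$ stays in $N_{10\delta}\subset U$.

(iii) The upper bound follows from (ii) and Proposition 4.6 (ii). For the lower bound, the optimal trajectory satisfies
$$\dot x_*\le p+d-x_*^2+\beta\cdot u_*.$$
By comparison, the scalar control $\beta\cdot u_*$ is safe for the normal form with forcing $p+d$. Its cost is at most $\int|u_*|^2=J(p,z_0)$. ∎

**Remark 4.8.** By (iii), the stable modes and all higher order terms together affect the cost no more than a shift of the threshold by $O(\delta^3)$. If $U$ is the ball $\{|z|\le r\}$ of Lemma 4.2, then Lemma 4.3 is not needed. In that case $\delta_0$, too, depends only on $M$.

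## 5 Finite forecasts and slow overshoots

### 5.1 How far ahead one has to look

**Theorem 5.1.** Let $\delta\le\delta_0$, $t_0\le a\le b$ and $T>0$. Let $u_1,u_2$ be the controls of two $\delta$-extremals for the same forcing on $[t_0,b+T]$. If $a-t_0\ge T$ or $z_1(t_0)=z_2(t_0)$, then
$$\int_a^b|u_1-u_2|^2\,dt\le C\,T^{-3}.$$

In particular, this applies to any two optimal controls from Theorem 4.1 whose forcings agree on $[a-T,b+T]\subset\mathbb R^+$, whatever their initial states in $N_\delta$.

*Proof.* Let $\Delta$ denote differences between the two extremals, and put
$$\Sigma:=\psi_1+\psi_2,\qquad \mathcal D_1:=|\Delta u|^2+\Sigma\big(|\Delta z|^2+|\Delta k|^2\big).$$
Apply Lemma 4.2 twice, with each extremal in turn as the reference, and add the results. Both trajectories lie in $\{|z|\le r\}$, so
$$\frac d{dt}\Big(\Delta\Psi\cdot\Delta z-L\Sigma|\Delta y|_P^2\Big)\ge\tfrac34|\Delta u|^2+\tfrac12\Sigma|\Delta z|^2 .$$
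On the convex region of Lemma 3.1, we have $|D_kH|\le C\delta$ and $|D_{(z,u)}H|\le C$. Together with $|\dot\Sigma|\le C\delta\Sigma$, this gives
$$\frac d{dt}\big(\Sigma|\Delta k|_Q^2\big)\ge\Sigma\big(\tfrac12|\Delta k|^2-C|\Delta z|^2-C|\Delta u|^2\big).$$
For a small constant $\theta>0$, the function
$$W:=\Delta\Psi\cdot\Delta z-L\Sigma|\Delta y|_P^2+\theta\,\Sigma|\Delta k|_Q^2$$
therefore satisfies $\dot W\ge c\,\mathcal D_1$. If $\Delta z(t_0)=0$, then $W(t_0)\ge0$.

It remains to bound $W$. From $\Delta u=\Delta\psi\,g_1+\psi_2\Delta g$ and $|g_1|\ge\frac12$, we obtain
$$|\Delta\psi|\le2|\Delta u|+C\Sigma\big(|\Delta z|+|\Delta k|\big)\le C\mathcal D_1^{1/2}.$$
We also have $|\Delta\psi|\le\Sigma$ and $\mathcal D_1\le C$. Since $\Delta\Psi=\Delta\psi\,(1,k_1)+\psi_2\,(0,\Delta k)$, it follows that
$$|W|\le C|\Delta\psi||\Delta z|+C\mathcal D_1\le C|\Delta\psi|^{1/2}\big(\Sigma|\Delta z|^2\big)^{1/2}+C\mathcal D_1\le C\mathcal D_1^{3/4}.$$
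Now apply Lemma 4.4 with $\mathcal D=c\,\mathcal D_1$ and $\rho=0$. ∎

Fix the initial state. A *controller with forecast $3T$* is a map $p\mapsto u$ such that, for every $t$, the restriction $u|_{[0,t]}$ depends only on $p|_{[0,t+3T]}$. One example is the following receding horizon scheme. At each time $t_j=jT$:

1. Keep the known forcing on $[t_j,t_{j+3}]$ and continue it by any measurable guess bounded by $\delta^2$.
2. Solve (OCP) for this forcing from the current state, and call the solution $u_j$.
3. Apply $u_j$ on $[t_j,t_{j+1}]$.

**Corollary 5.2.** Under the assumptions of Theorem 4.1, the following holds.

(i) For every $T>0$, the scheme is well defined and its control $u^T$ is safe. For every $j\ge0$,
$$\Big(\frac1T\int_{t_j}^{t_{j+1}}|u^T-u_*|^2\,dt\Big)^{1/2}\le C\,T^{-2}.$$

(ii) Let $z_0=0$ and let $T\ge1/\delta$ be sufficiently large. For every controller with forecast $3T$, there is a forcing with $|p|\le\delta^2$ for which the error above, with $j=0$, is at least $c\,T^{-2}$.

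*Proof.* (i) Optimal trajectories that start in $N_\delta$ remain there. So each step is well defined and $u^T$ is safe. For $j=0$, the estimate is Theorem 5.1 with equal initial states.

Let $j\ge1$. The controls $u_{j-1}$ and $u_*$ belong to extremals for the true forcing on $[t_{j-1},t_{j+2}]$. The controls $u_j$ and $u_{j-1}$ belong to extremals for the true forcing on $[t_j,t_{j+2}]$, with the same state at $t_j$. Apply Theorem 5.1 to both pairs with $[a,b]=[t_j,t_{j+1}]$, and use the triangle inequality.

(ii) On $[0,T]$, the controller responds identically to $p_1=0$ and $p_2=-T^{-2}\mathbb 1_{(4T,5T]}$. The optimal control for $p_1$ is zero.

Let $\Pi_1:=\Pi[-\mathbb 1_{(4,5]},0]$. This function is positive, since otherwise it would vanish identically and $X$ would blow up. By scaling, $\Pi[p_2,0](t)=T^{-2}\Pi_1(t/T)$. Theorem 4.7, with $1/T$ in place of $\delta$, shows that the optimal control for $p_2$ has modulus at least $cT^{-2}-CT^{-11/4}$ on $[0,T]$. By the triangle inequality, the claim holds for $p_1$ or for $p_2$. ∎

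### 5.2 A closed form for slow overshoots

In overshoot scenarios such as those of [1], the forcing starts far from the threshold, crosses it slowly, and returns. To describe this situation, we need the stable equilibrium created in the bifurcation. Put $N_\delta^+:=N_\delta\cap\{x\ge-\delta/2\}$. The next lemma is proved in the Appendix.

**Lemma 5.3.** Let $\delta\le\delta_0$ and $u=0$. If $\delta^2/2\le p(t)\le\delta^2$, then $N_\delta^+$ is forward invariant. If $p\equiv\delta^2$, then all solutions in $N_\delta^+$ converge to a hyperbolic sink $z_s(\delta^2)\in\operatorname{int}N_\delta^+$.

**Condition 3.** Fix $\delta\le\delta_0$. The forcing is $p(t)=h(\kappa t)$, where $h\in C^2(\mathbb R^+)$ and $h,h'$ are bounded. Moreover:

(i) There are $0<\sigma_-<\sigma_c<\sigma_+$ such that $|h|\le\delta^2$ on $[\sigma_-,\sigma_+]$ and $h\ge\delta^2$ elsewhere.

(ii) $h(\sigma_c)=0$ and $h'(\sigma_c)=-1$.

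(iii) The sink of Lemma 5.3 extends to a continuous branch of hyperbolic sinks $z_s(p)\in\operatorname{int}U$ for $\delta^2\le p\le\sup h$, and $z_0=z_s(h(0))$.

Only the depth of the overshoot has to be small, and it stays fixed as $\kappa\to0$.

By [3], the equation $q''=\tau q+2q^3$ has a unique solution on $\mathbb R$ with
$$q(\tau)\sim\mathrm{Ai}(\tau)\ \ (\tau\to+\infty),\qquad q(\tau)\sim\sqrt{-\tau/2}\ \ (\tau\to-\infty),$$
and this solution is positive.

**Theorem 5.4 (Universal profile).** Assume Conditions 1–3, and put $t_c=\sigma_c/\kappa$. There is a constant $C_h$, depending on $f,G,U,h,\delta$, such that the following holds for all small $\kappa>0$. The infimal cost $J$ is finite, and for every $\varepsilon\ge0$, every safe control $u$ with cost at most $J+\varepsilon\kappa$ satisfies
$$\int_{|\tau|\le\kappa^{-2/21}}\Big|\kappa^{-2/3}u\big(t_c+\kappa^{-1/3}\tau\big)-2q(-\tau)^2\beta\Big|^2\,d\tau\le C_h\big(\kappa^{2/7}+\varepsilon\big).$$

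We use the classical tracking theorem for slowly varying systems [18] in the following form. Suppose that $h(\kappa t)\geq\delta^2$ on a possibly unbounded interval starting at $t_1=\sigma_1/\kappa$. Suppose also that $z(t_1)$ lies in a fixed compact subset of the basin of $z_s(h(\sigma_1))$. Then the uncontrolled solution satisfies, uniformly on that interval as $\kappa\to0$,
$$z(t)=z_s(p(t))+\tilde z(t)-z_s(p(t_1))+o(1). \tag{5.1}$$
Here $\tilde z$ solves the system frozen at $p(t_1)$, with $\tilde z(t_1)=z(t_1)$.

*Proof.* **Step 1: a comparison control.** Put $t_\pm=\sigma_\pm/\kappa$. Choose $\sigma>0$ such that $h\ge\delta^2/2$ on $[\sigma_-,\sigma_-+3\sigma]$ and on $[\sigma_+-3\sigma,\sigma_+]$, and let $T=\sigma/\kappa$.

By (5.1), the uncontrolled solution stays in $U$ until $t_-$ and lies in $N_\delta^+$ at that time. Starting from this state, take a $\delta$-extremal $(z_*,\psi,k)$ on $[t_-,\infty)$, with control $u_*$, for the auxiliary forcing that equals $p$ up to $t_+$ and $-\delta^2$ afterwards. The artificial second overshoot will provide a time at which the control can be switched off safely.

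On a compact interval where $\delta^2/2\le p\le\delta^2$, every uncontrolled solution in $N_\delta^+$ belongs to a $\delta$-extremal with $\psi=0$. To see this, solve the $k$-equation backward from $k=0$ and use Lemma 3.1 (ii). Comparing with such extremals by Theorem 5.1, we obtain
$$\int_{t_-}^{t_-+T}|u_*|^2+\int_{t_+-2T}^{t_+-T}|u_*|^2\le C_h\kappa^3. \tag{5.2}$$
Let $a$ minimize $\psi$ on $[t_-,t_-+T]$, and let $b$ minimize $\psi$ on $[t_+-2T,t_+]$. Since $\psi\le2|u_*|$, (5.2) implies
$$\psi(a)+\psi(b)\le C_h\kappa^2. \tag{5.3}$$

If $\psi\le\delta^2/4$ held throughout $[t_+,t_++40/\delta]$, then (3.2) would give $\dot x_*\le-\delta^2/2$ there. This is incompatible with $|x_*|\le8\delta$. Since $|\gamma|\le C\delta$, we conclude that $\psi(t_+)\ge c\delta^2$. Hence $\psi>0$ everywhere, and $b<t_+$ for small $\kappa$. It follows that $x_*(b)\ge-\delta/2$, since otherwise $\psi$ would be strictly decreasing near $b$.

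Thus $z_*(b)\in N_\delta^+$. The control $u_*\mathbb 1_{[t_-,b]}$ is therefore safe for the true forcing, by Lemma 5.3 on $[b,t_+]$ and by (5.1) afterwards. With (5.2), this gives
$$J\le\int_a^b|u_*|^2+C_h\kappa^3. \tag{5.4}$$

**Step 2: nearly optimal controls.** Let $u$ be safe with cost at most $J+\varepsilon\kappa$. Combining (4.6) on $[a,b]$ with (5.3) and (5.4) yields
$$\int_a^b|u-u_*|^2\le2\varepsilon\kappa+C_h\kappa^2. \tag{5.5}$$

**Step 3: the crossing.** Put $T_1=\kappa^{-3/7}$ and $\tilde\delta^2=3\kappa^{4/7}$. For small $\kappa$, we have $\tilde\delta\le\delta$ and $I:=[t_c-2T_1,t_c+2T_1]\subset[a,b]$. On $I$,
$$|p(t)+\kappa(t-t_c)|\le C_h\kappa^{8/7},\qquad|p|\le\tilde\delta^2 .$$
By Theorem 3.3, there is a $\tilde\delta$-extremal on $I$. Let $\tilde u$ be its control. It is also a $\delta$-extremal, so Theorem 5.1 gives
$$\int_{|t-t_c|\le T_1}|u_*-\tilde u|^2\le CT_1^{-3}=C\kappa^{9/7}. \tag{5.6}$$

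The positive function
$$\phi(t):=\sqrt2\,\kappa^{1/3}q\big(-\kappa^{1/3}(t-t_c)\big)$$
satisfies $\ddot\phi=-\kappa(t-t_c)\phi+\phi^3$. Hence $(\dot\phi/\phi,\phi^2)$ solves (4.7) with forcing $-\kappa(t-t_c)$. By (3.2), Lemma 4.5 applies to this solution and the $\tilde\delta$-extremal, with $\rho=C_h\kappa^{6/7}$. The three terms $T_1^{-3}$, $\rho^{3/2}$ and $T_1\rho^2$ are all of order $\kappa^{9/7}$. Therefore
$$\int_{|t-t_c|\le T_1}|\tilde u-\beta\phi^2|^2\le C_h\kappa^{9/7}. \tag{5.7}$$

Combine (5.5)–(5.7) by the triangle inequality, substitute $t=t_c+\kappa^{-1/3}\tau$, and divide by $\kappa$. ∎

**Remark 5.5.** Simply cancelling the overshoot corresponds to the profile $\max\{\tau,0\}$. The profile $2q(-\tau)^2$ is asymptotic to it as $\tau\to+\infty$, but it is also positive for $\tau<0$. An optimal intervention thus builds up over a time of order $\kappa^{-1/3}$ before the threshold is reached. At the crossing, the limiting profile has the value $2q(0)^2\approx0.27$ for every model covered by the theorem.

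## 6 Conclusion and outlook

Near a nondegenerate saddle node with an actuated critical mode and otherwise stable spectrum, the optimal prevention of tipping is governed by one scalar equation. This confirms, for small forcings of arbitrary duration, the expectation formulated in [2]. The proof does not construct a center manifold. A topological argument produces an extremal, a weighted Lyapunov inequality proves its global optimality, and a superlinear differential inequality prevents errors from accumulating in time. The same inequality leads to the forecast bound and to the Painlevé profile.

Some limitations remain. Outside the normal form, the overshoot must be shallow, and for a general set $U$ the bound $\delta_0$ comes from a compactness argument and is not explicit. We have shown that the exponent in Corollary 5.2 is optimal, but make no such claim for the exponents $11/4$ and $2/7$. It would be interesting to treat noisy dynamics, and actuators with $G^\top w=0$, which reach the critical mode only through nonlinear terms.

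## 7 Appendix

*Proof of Lemma 3.1.* Put $\Theta=|y|+|p|+|u|$. For $|z|,|p|,|u|\le1$, Taylor's theorem gives
$$|R|\le C\big(|x|^3+|x|\Theta+\Theta^2\big),\qquad|S|\le C\big(|z|^2+|p|+|u|\big),$$
$$|R_x|\le C(x^2+\Theta),\qquad|R_y|+|D_zS|\le C(|x|+\Theta). \tag{7.1}$$
Let $K\ge1$, and let $\delta$ be small with $K^2\delta\le1$. In the region of the lemma, we then have $|S|\le C\delta^2$ and $|H|\le C\delta$, with $C$ independent of $K$. Hence
$$\frac d{dt}|y|_P^2\le-|y|^2+C\delta^2|y|,\qquad\frac d{dt}|k|_Q^2\ge|k|^2-C\delta|k|.$$
Fixing $K$ large proves (ii). With this $K$, we have $\Theta\le C\delta^2$ and $|k|\le C\delta$. Now (i) follows from the Taylor bounds and $G(0,0)^\top(1,0)=\beta$. ∎

*Proof of Lemma 4.3.* Suppose that the statement fails for $\ell=j$ and $c_U=1/j$, for every $j\in\mathbb N$. Let $(z_j,p_j,u_j,t_j)$ be counterexamples. On the corresponding windows, $z_j\in U$, $p_j\to0$ uniformly and $u_j\to0$ in $L^2$. So the $z_j$ are equicontinuous there, and every locally uniform limit solves $\dot z=f(z,0)$.

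If $t_j\to\infty$ along a subsequence, then a further subsequence of $z_j(t_j+\cdot)$ converges to a solution on $\mathbb R$ that lies in $U$ and satisfies $|z(0)|\ge r$. This contradicts Condition 2.

Otherwise $(t_j)$ is bounded, and hence $z_j(0)\to0$. Then $z_j\to0$ locally uniformly, which contradicts $|z_j(t_j)|>r$. ∎

*Proof of Lemma 4.4.* Put $w_0=C_0(2\rho^2)^{3/4}$. Wherever $|W|>w_0$, we have $\mathcal D\ge2\rho^2$, and hence
$$\dot W\ge\tfrac12\big(|W|/C_0\big)^{4/3}.$$

If $W(b)>w_0$, then $W$ increases on $[b,b+T]$. The positive function $W^{-1/3}$ then decreases at a rate of at least $\frac16C_0^{-4/3}$, so $W(b)\le216\,C_0^4T^{-3}$.

If $W(a)<-w_0$, then $W\le W(a)<0$ on $[t_0,a]$. This excludes $W(t_0)\ge0$, so $a-t_0\ge T$. The same argument in backward time gives $-W(a)\le216\,C_0^4T^{-3}$.

In all cases, $W(b)-W(a)\le2w_0+432\,C_0^4T^{-3}$. Integrating $\mathcal D\le\dot W+\rho^2$ over $[a,b]$ completes the proof. ∎

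*Proof of Lemma 5.3.* In $N_\delta$, we have $\dot x\ge\delta^2/4-C_*\delta^3>0$ for $|x|\le\delta/2$, and $\dot x<0$ for $x=8\delta$. Together with Lemma 3.1 (ii), this shows that the field points strictly inward on $\partial N_\delta^+$. It also shows that all solutions in $N_\delta^+$ enter the compact, convex, forward invariant set $N_\delta\cap\{x\ge\delta/2\}$.

By (7.1), the difference $(\xi,\eta)$ of two solutions in this set satisfies, for small $\delta$,
$$\frac d{dt}\big(\xi^2+|\eta|_P^2\big)\le-(2\delta-C\delta^2)\xi^2+C\delta|\xi||\eta|-(1-C\delta)|\eta|^2\le-\delta\big(\xi^2+|\eta|_P^2\big).$$
For constant $p$, the flow is therefore a contraction on this set. Its unique equilibrium is exponentially attracting, and it cannot lie on the boundary, where the field does not vanish. ∎
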